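# Square-Root Separation and Non-Uniform Noise: Sharp Limits of MixUp for Linear Self-Supervised Encoders

Claude

*Autonomous unpublished manuscript*

## Abstract

Self-supervised learning (SSL) is a standard first step when labels are noisy. Xu et al. (2025) attribute its success to compact clusters and uniformly spread label noise, and they add MixUp to improve the clusters. We determine how much of each property MixUp can deliver in an idealized model. A linear encoder minimizes the population InfoNCE loss between an instance and its mixed view, with infinitely many negatives and an unrestricted critic that knows the mixing weight.

1. **Cluster structure.** Let two balanced classes be translates of one log-concave law, with separation $\Delta\to\infty$. For $\mathrm{Beta}(\alpha,\alpha)$ weights with $\alpha\ge1$, the worst-case learned separation is $\Theta(\sqrt\Delta)$ at every fixed width below the input dimension. For a fixed weight $\lambda\in(1/2,1)$ and width one, it converges to $\sqrt3/\min\{1-\lambda,2\lambda-1\}$. The worst-case error is then only polynomially small, with an exponent that we determine.
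2. **Noise distribution.** Take Gaussian class features, an independent nuisance, and an encoder of minimal width. Label noise driven by the nuisance becomes exactly uniform if the nuisance is Gaussian. For every other nuisance with finite variance and entropy, some such noise becomes asymptotically a function of the representation, along a sequence of growing separations.

## 1 Introduction

Annotators make more mistakes on some inputs than on others, and such instance-dependent noise is hard to correct. A successful remedy is to learn a representation without labels, freeze it, and fit a classifier to the noisy labels afterwards (Ghosh & Lan, 2021).

Xu et al. (2025) explain this remedy by two properties. First, SSL discards the features that cause annotation errors, so the noise is uniform within each true class. They illustrate this with a one-dimensional linear encoder. Second, SSL produces compact and distant clusters, and their guarantee for the classifier improves with the ratio of cluster distance to cluster spread. To increase this ratio they use MixUp, arguing that it enlarges the overlap between augmentations.

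Their cluster bounds are stated in terms of the values of the loss terms. They leave open how compact the clusters are at a minimizer, and whether MixUp keeps the noise uniform. We answer both questions for linear encoders trained with MixUp alone, using the idealized population InfoNCE objective of Section 3.

The objective turns out to have two parts. One rewards separation of the classes, and it is bounded. The other rewards a non-Gaussian shape inside each cluster. Once the classes are far apart, the encoder gives up separation to improve the shape, and it does so by admitting the nuisance features. Our contributions are as follows.

- **A square-root law.** For two balanced log-concave classes of a common shape and separation $\Delta$, $\mathrm{Beta}(\alpha,\alpha)$ weights give worst-case learned separation $\Theta(\Delta^{1/(1+\min\{\alpha,1\})})$. This holds at every width below the input dimension, with constants that depend only on $\alpha$ and the width.
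- **Sharp limits for a fixed weight.** In the same model at width one, with $\lambda\in(1/2,1)$ and $\omega=\min\{1-\lambda,2\lambda-1\}$, the worst-case separation tends to $\sqrt3/\omega$. The worst-case error is $\Delta^{-\lambda/\omega}$ up to logarithmic factors.
- **A characterization of uniform noise.** For Gaussian class features, an independent nuisance of finite variance and entropy, and minimal width, MixUp makes all nuisance-driven noise uniform at all separations if and only if the nuisance is Gaussian.

## 2 Related Work

**Learning with Noisy Labels.** Loss correction handles noise whose transition matrix does not depend on the instance (Natarajan et al., 2013; Patrini et al., 2017). A representation with uniform noise would make these methods applicable to instance-dependent noise.

**Self-supervised Learning.** MixUp (Zhang et al., 2018) was brought to contrastive learning by i-Mix (Lee et al., 2021) and DACL (Verma et al., 2021). The theory of DACL concerns implicit regularization and generalization bounds, and does not describe the minimizers. The closest description of minimizers is by Bansal et al. (2025). They show that InfoNCE finds the discriminant subspace of a Gaussian mixture when the augmentation is a fresh sample biased toward the same component. MixUp has no such access to the components. It is also known that contrastive learning can suppress features (Xue et al., 2023), and that higher mutual information need not give a better representation (Tschannen et al., 2020).

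**Noisy Labels with SSL.** Xue et al. (2022) prove robustness for the spectral contrastive loss, assuming a compact sub-class structure in the augmentation graph. Xu et al. (2025) assume that augmentations of same-class instances overlap, and bound the cluster variance by the alignment loss.

**Entropy Jumps.** Our objective reduces to the deficit in the entropy power inequality (Stam, 1959; Blachman, 1965; Carlen & Soffer, 1991; Ball et al., 2003). Lemma A.2 is the classical Fisher information argument with its equality case. Lemma B.1 adapts an estimate of Ball et al. (2016) for symmetric planar laws. They also observed that unequal weights can raise the entropy of a sum of bimodal variables. Searching for non-Gaussian projections is the idea behind projection pursuit (Huber, 1985).

In contrast to the work above on noisy labels, we fix the augmentation and derive the geometry of its minimizers. To our knowledge, the matching bounds of Section 5 and the characterization of Section 6 are new.

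## 3 Analysis of MixUp Representations with Noisy Labels

Let $x\in\mathbb R^d$ have finite second moments and finite differential entropy $h(x)$. Primes denote independent copies. We write $G$ for a standard Gaussian vector and $\Phi$ for the standard normal distribution function.

The mixed view is $u=\lambda x+(1-\lambda)x'$, where $\lambda$ is drawn independently from a law $\nu$ on $(0,1)$. Throughout we assume $\nu(\{1/2\})=0$ and $\mathbb E\log\frac1{1-\lambda}<\infty$. This includes all Beta laws and all fixed weights other than $1/2$.

An encoder of width $k$ is a matrix $W\in\mathbb R^{k\times d}$ of rank $k$. Its InfoNCE loss with infinitely many negatives is

$$\mathcal L(W)=\inf_g\Big\{-\mathbb E\,g(Wx,Wu,\lambda)+\mathbb E\log\mathbb E_{x^-}e^{g(Wx^-,Wu,\lambda)}\Big\}.\tag{1}$$

Here $x^-$ is another independent instance, and $g$ ranges over bounded measurable critics. The critic models an expressive projection head that is discarded after training. As in i-Mix, a mixed view is contrasted with unmixed instances. Unlike in implementations, the critic is told $\lambda$, which matters only when $\lambda$ is random. We write $W_{\rm SSL}$ for any global minimizer of (1).

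Suppose $x=y\mu+N$, where $y$ is uniform on $\{\pm1\}$ and $N$ is independent of $y$ with covariance $\Sigma$. Define

$$\operatorname{sep}(W)^2=(W\mu)^\top(W\Sigma W^\top)^{-1}W\mu .$$

This is an upper bound on $\|W\mu\|^2/\operatorname{Tr}(W\Sigma W^\top)$, the ratio that governs Theorem 6.1 of Xu et al. The two are equal at width one. We write $\operatorname{err}(W)$ for the smallest clean error of any classifier based on $Wx$.

We begin with an example. Like that of Xu et al., it has one discriminative feature and one uniform feature that decides which labels are flipped:

$$x=(y\Delta+G,\ \xi)\in\mathbb R^2,\qquad \xi\sim\mathcal U_{[-\sqrt3,\sqrt3]},\qquad \tilde y=y\operatorname{sign}(\tau-\xi).$$

The variables $y,G,\xi$ are independent, and $\tau$ is chosen to give a noise rate $r\in(0,1/2)$.

**Theorem 3.1.** *In this example, let $k=1$ and $\lambda=2/3$. As $\Delta\to\infty$,*

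$$W_{\rm SSL}\ \propto\ \Big(\pm\frac{3\sqrt3+o(1)}{\Delta},\ 1\Big),\qquad \operatorname{sep}(W_{\rm SSL})\to3\sqrt3 .$$

*The Bayes classifier for $\tilde y$ based on $W_{\rm SSL}x$ has clean error tending to $r$.*

**Remark.** The encoder $(1,0)$ has separation $\Delta$ and makes the noise uniform. On that representation, the Bayes classifier for $\tilde y$ has clean error $\Phi(-\Delta)$. MixUp instead learns approximately $\xi\pm3\sqrt3\,y$. The classes remain distinguishable, but the position inside each cluster is the very feature that causes the noise. Theorem 3.1 is proved in Appendix B.

## 4 Why MixUp Keeps the Nuisance

Let $(a,b)$ be the unit vector proportional to $(\lambda,1-\lambda)$. The *entropy jump* of a random vector $V$ is

$$J_\lambda(V)=h(aV+bV')-h(V),\qquad J(V)=\mathbb E_\lambda J_\lambda(V).$$

It is invariant under invertible affine maps and vanishes for Gaussians. By the entropy power inequality, it is nonnegative.

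**Proposition 4.1.** *Minimizers of (1) exist, and they are the maximizers of $J(Wx)$. Suppose $x=\mu_y+N$, where $y$ takes finitely many values and is independent of $N$. For each fixed $\lambda$, put*

$$H_\lambda(W)=H(y,y'\mid Wu),\qquad B_\lambda(W)=H_\lambda(W)-H(y\mid Wx),$$

*and let $B=\mathbb E_\lambda B_\lambda$. Then*

$$J(Wx)=H(y)+J(WN)-B(W),\tag{2}$$

$$H(y\mid Wx)\le\tfrac12H_\lambda(W)\le B_\lambda(W)\le H_\lambda(W).\tag{3}$$

**Remark.** The penalty $B$ is small when the mixed view reveals the classes of both ingredients. The reward $J(WN)$ depends only on the shape of a cluster. For uniform $\lambda$ and log-concave classes, keeping a large separation $m$ leaves a penalty of order $1/m$. In our examples it also forgoes a reward of order $m/\Delta$. These costs balance at $m\asymp\sqrt\Delta$.

## 5 Limits of the Compact Cluster Structure

Let $\mathcal M(d,\Delta)$ consist of the models $x=y\mu+N$ in $\mathbb R^d$ in which $y$ is uniform on $\{\pm1\}$, and $N$ is independent, centered and log-concave, with covariance $\Sigma\succ0$ and $\mu^\top\Sigma^{-1}\mu=\Delta^2$. The coordinates of $N$ may be dependent. Every such model has an encoder of width one with separation $\Delta$.

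For $1\le k<d$, define

$$S(\Delta)=\inf\operatorname{sep}(W_{\rm SSL}),\qquad E(\Delta)=\sup\operatorname{err}(W_{\rm SSL}),$$

over all models in $\mathcal M(d,\Delta)$ and all their minimizers of width $k$. The weight enters through

$$\omega=\min\{\lambda,\ 1-\lambda,\ |2\lambda-1|\},$$

which is half the smallest gap between the four numbers $\pm\lambda\pm(1-\lambda)$.

**Theorem 5.1.** *For every $\nu$ as in Section 3 and all $1\le k<d$, we have $S(\Delta)=o(\Delta)$. Suppose in addition that $\nu(\omega\le t)\asymp t^\beta$ for $0<t\le1$, where $\beta>0$. Put $\gamma=1/(1+\beta)$. Then for $\Delta\ge C$,*

$$c\Delta^\gamma\le S(\Delta)\le C\Delta^\gamma,\qquad e^{-C\Delta^\gamma}\le E(\Delta)\le e^{-c\Delta^\gamma},$$

*where $c,C>0$ depend only on $k$ and $\nu$.*

**Remark.** For $\mathrm{Beta}(\alpha,\alpha)$ weights, the endpoints contribute order $t^\alpha$ to $\nu(\omega\le t)$ and the midpoint contributes order $t$. So $\beta=\min\{\alpha,1\}$, and every $\alpha\ge1$ gives $\gamma=1/2$. The squared ratio that can be guaranteed is then of order $\Delta$, although $\Delta^2$ is available. This loss occurs already when the encoder drops a single dimension. Smaller $\alpha$ improves the exponent.

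With a single weight, the worst-case separation does not grow at all.

**Theorem 5.2.** *Fix $\lambda\in(1/2,1)$. For all $1\le k<d$, $S(\Delta)$ stays bounded as $\Delta\to\infty$. For $k=1$,*

$$\lim_{\Delta\to\infty}S(\Delta)=\frac{\sqrt3}{\omega},\qquad c\Big(\frac1{\Delta\log\Delta}\Big)^{\lambda/\omega}\le E(\Delta)\le C\Big(\frac{\log\Delta}{\Delta}\Big)^{\lambda/\omega}.$$

*The inequalities hold for $\Delta\ge C$, where $c,C>0$ depend only on $\lambda$.*

**Remark.** A uniform nuisance attains the limit for $S$, and an exponential nuisance gives the lower bound on $E$. In both examples the raw input has Bayes error $\Phi(-\Delta)$. At $\lambda=2/3$, MixUp can turn this into $\Delta^{-2+o(1)}$. No classifier on the frozen representation can repair the loss, even with clean labels.

The upper bounds on the error remain attainable with noisy labels.

**Corollary 5.3.** *Consider a model in $\mathcal M(d,\Delta)$ and an encoder $W$ of width one. Split $Wx$ at its median, and name the two sides so as to maximize agreement with $\tilde y$. For arbitrary instance-dependent noise of rate $r<\frac12-2\operatorname{err}(W)$, this classifier has clean error at most $2\operatorname{err}(W)$.*

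## 6 Limits of the Uniform Noise Distribution

We now allow $k+1$ classes with arbitrary positive probabilities. Let

$$x=A\begin{pmatrix}\Delta m_y+G\\ \xi\end{pmatrix}.\tag{4}$$

Here $A$ is invertible and $m_0,\dots,m_k\in\mathbb R^k$ are affinely independent. The nuisance $\xi\in\mathbb R^q$ has finite second moments and finite entropy, and $y,G,\xi$ are independent. The encoder has width $k$, the smallest width that can retain all class information.

We call the noise *nuisance-driven* if $\tilde y$ is independent of $G$ given $(y,\xi)$. It is *uniform* on $Wx$ if $\tilde y$ is independent of $Wx$ given $y$. In that case one transition matrix describes it.

**Theorem 6.1.** *Consider model (4), with any $\nu$ as in Section 3.*

1. *If $\xi$ is Gaussian, then for every $\Delta>0$ the minimizers are exactly the encoders with $Wx=M(\Delta m_y+G)$ for an invertible $M$. All nuisance-driven noise is uniform on them.*
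2. *Suppose $\xi$ is not Gaussian. Let $W_n$ be minimizers for $\Delta_n\to\infty$. There are a subsequence and a unit vector $v$ such that, along the subsequence, every noisy label of the form $\tilde y=\psi(y,v^\top\xi)$ with $\psi$ measurable can be predicted from $W_nx$ with error tending to zero. The Bayes classifier for $\tilde y$ then has clean error tending to $\Pr[\tilde y\ne y]$. If $q=1$, this holds along the whole sequence with $v=1$.*

**Remark.** In the second case, change the label whenever $v^\top\xi$ exceeds its $(1-r)$-quantile, where $0<r<1/2$. If this noise were uniform, every predictor of $\tilde y$ would have error at least $r$. Hence Gaussianity is necessary and sufficient for uniformity at all separations.

The true class also remains recoverable in the second case, so a suitable classifier can still succeed. What fails are the two consequences that Xu et al. draw from uniformity: a constant transition matrix, and clean optimality of the noisy Bayes classifier. Their own example uses a different objective, so our theorem limits how far its conclusion extends.

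## 7 Conclusion

For linear encoders and the objective (1), we found the worst-case separation that MixUp achieves on two log-concave classes of a common shape. We also showed that, in model (4), only a Gaussian nuisance is always discarded. Both limits arise because the entropy jump rewards non-Gaussian variation whether or not it is related to the label. Our proofs do not cover deep encoders, finite samples, additional image augmentations, or a random weight hidden from the critic.

## A Proofs for Proposition 4.1 and Two Entropy Lemmas

Logarithms are natural. *Isotropic* means centered with identity covariance. We use the following standard facts.

- **(F1)** If $V$ has finite second moments and finite entropy, then $h(V+\varepsilon G)\to h(V)$ as $\varepsilon\to0$. Indeed, adding independent noise increases entropy, and relative entropy to a Gaussian is lower semicontinuous.
- **(F2)** Let $T$ have finite second moments, let $K_t\succ0$ be a smooth path of matrices, and put $V_t=T+K_t^{1/2}G$. De Bruijn's identity states that $\frac d{dt}h(V_t)=\frac12\operatorname{Tr}(\dot K_tF(V_t))$, where $F$ is the Fisher information matrix (Stam, 1959; Palomar & Verdú, 2006).
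- **(F3)** Log-concavity is preserved by linear maps, independent sums, weak limits, and integrating out variables (Saumard & Wellner, 2014). Every isotropic log-concave density on $\mathbb R^n$ is at most $C_ne^{-c_n\|x\|_1}$ (Kim & Samworth, 2016, Theorem 2).

**Lemma A.1.** *If $V$ has finite second moments and finite entropy, then $h(WV)$, $J_\lambda(WV)$ and $J(WV)$ are finite and continuous on the matrices $W\in\mathbb R^{k\times d}$ of rank $k$.*

*Proof.* By data processing,

$$0\le h(WV+\varepsilon WG)-h(WV)=I(WG;WV+\varepsilon WG)\le h(V+\varepsilon G)-h(V).$$

By (F1), $h(WV)$ is therefore a uniform limit of smoothed entropies.

For fixed $\varepsilon$, the smoothed density $p_W(z)$ is continuous in $W$. Its supremum and second moment are locally bounded in $W$. The inequality $-p\log p\le p\|z\|+e^{-\|z\|}$ and the bound on the supremum control the tails of its entropy integral uniformly. So the smoothed entropy is continuous, and hence so is $h(WV)$.

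Applying this also to $aV+bV'$ proves the claim for $J_\lambda$. The claim for $J$ follows by dominated convergence, since

$$0\le J_\lambda(WV)\le\tfrac12\log\det\big(2\pi e\operatorname{Cov}(WV)\big)-h(WV).\qquad\square$$

**Lemma A.2.** *In the setting of (F2),*

$$\frac d{dt}J_\lambda(V_t)=-\tfrac12\operatorname{Tr}(\dot K_tQ_t),\qquad Q_t=F(V_t)-F(aV_t+bV_t')\succeq0 .$$

*If $T$ is not a (possibly degenerate) Gaussian, then $Q_t\ne0$. If $T$ is bounded and has nonsingular covariance, then $Q_t\succ0$.*

*Proof.* The Gaussian part of $aV_t+bV_t'$ also has covariance $K_t$, so (F2) gives the formula.

Drop the index $t$. Let $\rho$ and $\bar\rho$ be the scores of $V$ and $\bar V=aV+bV'$. The score of an independent sum is the conditional expectation of the score of either summand. Hence $\bar\rho(\bar V)=\mathbb E[a\rho(V)+b\rho(V')\mid\bar V]$, and

$$v^\top Qv=\mathbb E\big[v^\top\big(a\rho(V)+b\rho(V')-\bar\rho(\bar V)\big)\big]^2\ge0 .$$

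Suppose this vanishes. The densities are smooth and positive, so

$$a\,v^\top\rho(z)+b\,v^\top\rho(z')=v^\top\bar\rho(az+bz')\quad\text{for all }z,z'.$$

Differentiating in both $z$ and $z'$ shows that $v^\top\bar\rho$ is affine. Hence $v^\top\rho$ is affine.

If $Q=0$, then $\rho$ is affine and $V$ is Gaussian. Dividing characteristic functions shows that $T$ is Gaussian.

For the last claim, use $\rho(z)=K^{-1}(\mathbb E[T\mid V=z]-z)$ and put $\theta=K^{-1}v$. If $v^\top Qv=0$, then $\mathbb E[\theta^\top T\mid V=z]$ is affine and bounded, hence constant. Thus $\operatorname{Var}(\theta^\top T)=\operatorname{Cov}(\theta^\top T,\theta^\top V)=0$, which forces $v=0$. $\square$

**Proof for Proposition 4.1**

Apply the Donsker–Varadhan formula conditionally on $(Wu,\lambda)$. It gives

$$-\mathcal L(W)=I(Wx;Wu\mid\lambda)=J(Wx)+k\,\mathbb E\log(1/b).$$

The last term is a finite constant. By affine invariance we may restrict to the compact set of matrices with orthonormal rows. Lemma A.1 then gives existence.

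For fixed $\lambda$,

$$h(Wx)=h(WN)+H(y)-H(y\mid Wx),$$

$$h(aWx+bWx')=h(aWN+bWN')+2H(y)-H_\lambda(W).$$

Subtracting and averaging gives (2). Finally, $H_\lambda(W)\ge H(y,y'\mid Wx,Wx')=2H(y\mid Wx)$, which gives (3). $\square$

## B Proofs for Theorems 5.1, 5.2 and 3.1, and Corollary 5.3

Constants $c,C>0$ may change from line to line. In Lemmas B.1 and B.2 they depend only on $k$. Afterwards they may also depend on $\nu$.

### B.1 Three lemmas

**Lemma B.1.** *If $(V_1,\dots,V_{k+1})$ is isotropic and log-concave, then*

$$\theta\mapsto h(V_1\cos\theta+V_{k+1}\sin\theta,\ V_2,\dots,V_k)$$

*is $C$-Lipschitz.*

*Proof.* By (F1), it suffices to treat vectors of the form $\sqrt{1-\varepsilon^2}\,V^0+\varepsilon G$, with $V^0$ isotropic and log-concave, and to obtain a constant independent of $\varepsilon$.

Let $f=e^{-U}$ be the density of $V=(V_1,\dots,V_k)$. Gaussian smoothing gives $\partial_1^2U\le\varepsilon^{-2}$. Write $x=(x_1,\hat x)$. By (F3),

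$$f(x)\,\mathbb E\big[e^{c|V_{k+1}|}\mid V=x\big]\le A(\hat x):=Ce^{-c\|\hat x\|_1}.$$

So $f\le A$, and Jensen's inequality gives $\mathbb E[|V_{k+1}|\mid V=x]\le c^{-1}\log(A/f)$. Since $f$ is unimodal in $x_1$ and $\int_0^A\log(A/t)\,dt=A$,

$$\mathbb E|V_{k+1}\,\partial_1U(V)|\le\frac1c\int|\partial_1f|\log\frac Af\le\frac2c\int A(\hat x)\,d\hat x\le C .$$

Entropy is at most cross-entropy. Therefore

$$h(V+tV_{k+1}e_1)\le\mathbb E\,U(V+tV_{k+1}e_1)\le h(V)+C|t|+\frac{t^2}{2\varepsilon^2}.$$

Take $t=\tan\theta$ for small $\theta$, and multiply the first coordinate by $\cos\theta$, which does not increase entropy. The resulting bound holds from every starting angle and in both directions. Subdividing an arc into arbitrarily short pieces removes the quadratic term. $\square$

For $V$ with density $f$ and $t\ge0$, define the overlap

$$O_V(t)=\int\min\{f(x),f(x-te_1)\}\,dx .$$

The Bayes error for predicting $y$ from $mye_1+V$ is $O_V(2m)/2$. Adding independent noise to $V$ cannot decrease the overlap.

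For an integrable unimodal function $f$ on $\mathbb R$, the difference $f(x)-f(x-t)$ changes sign once, say at $\theta$. Thus

$$\int\min\{f(x),f(x-t)\}\,dx=\int f-\int_{\theta-t}^{\theta}f .\tag{5}$$

We use Fano's inequality in the following form. If $(y,y')$ can be guessed from $Wu$ with error at most $p\le1$, then

$$H_\lambda(W)\le3p\log(e/p).\tag{6}$$

For any model in $\mathcal M(d,\Delta)$, an invertible linear map brings $Wx$ to the form $mye_1+V$. Here $m=\operatorname{sep}(W)$, and $V$ is isotropic and log-concave. Put $V_\lambda=\lambda V+(1-\lambda)V'$.

**Lemma B.2.** *With this notation:*

(a) $\operatorname{err}(W)\le Ce^{-cm}$ *and* $H_\lambda(W)\le Ce^{-c\omega m}$.

(b) $H_\lambda(W)\ge\frac{\log2}{2}\,O_{V_\lambda}(2\omega m)\ge\frac{\log2}{2}(1-C\omega m)$.

(c) *If $k=1$ and $\lambda>1/2$, then* $O_V(2m)\le O_{V_\lambda}(2\omega m)^{\lambda/\omega}$.

*Proof.* The mixed view is $m(\lambda y+(1-\lambda)y')e_1+V_\lambda$. Its four centers have smallest gap $2\omega m$. The vector $V_\lambda$ is an isotropic log-concave vector times a number in $[1/\sqrt2,1]$.

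(a) Decode the nearest center, and apply (F3) and (6).

(b) With probability $1/2$, the center belongs to a fixed closest pair. Conditioning on the indicator of this event does not increase $H_\lambda$. On the event, the Bayes error is $O_{V_\lambda}(2\omega m)/2$. The binary entropy of $p$ is at least $2\log2\cdot\min\{p,1-p\}$, which gives the first inequality. For the second, apply (5) on each line parallel to $e_1$ and integrate the bound in (F3).

(c) The function $O_V$ is log-concave by (F3), and $O_V(0)=1$. Since $\omega\le\lambda$,

$$O_{V_\lambda}(2\omega m)\ge O_{\lambda V}(2\omega m)=O_V(2\omega m/\lambda)\ge O_V(2m)^{\omega/\lambda}.\qquad\square$$

The examples use densities with a jump. Gaussian smoothing raises their entropy at first order. Mixing two copies removes the jump, and with it the first-order term.

For a scalar $\xi$, put $\bar\xi=a\xi+b\xi'$ and

$$D(s)=h(\xi+sG)-h(\xi),\qquad \bar D_\lambda(s)=h(\bar\xi+sG)-h(\bar\xi).$$

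Both functions are nonnegative and nondecreasing. Let $\eta(p)=-p\log p$ and $c_0=\int_{\mathbb R}\eta(\Phi(z))\,dz\in(0,\infty)$.

**Lemma B.3.** *Let $s\downarrow0$. If $\xi+1$ is standard exponential, then $D(s)=c_0s+O(s^2)$. If $\xi\sim\mathcal U_{[-\sqrt3,\sqrt3]}$, then $D(s)=c_0s/\sqrt3+o(s)$. In both cases, $\bar D_\lambda(s)=O(s^2\log(1/s))$ for each fixed $\lambda$.*

*Proof.* In the exponential case, $\xi+1+sG$ has density $e^{-x+s^2/2}\Phi(x/s-s)$. Substituting $z=x/s-s$ gives

$$D(s)=-\frac{s^2}2+s\int e^{-sz-s^2/2}\,\eta(\Phi(z))\,dz .$$

The claim follows because $\eta(\Phi(z))$ has Gaussian tails.

In the uniform case, let $L=2\sqrt3$. By symmetry,

$$D(s)=\frac{2s}L\int_{-\infty}^{L/(2s)}\eta\big(\Phi(z)-\Phi(z-L/s)\big)\,dz .$$

Since $\eta(p)\le\min\{\sqrt p,1-p\}$, the integrand is at most $\sqrt{\Phi(z)}$ for $z\le0$, and at most $2\Phi(-z)$ on the rest of the range. Dominated convergence gives the claim.

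In both cases the density $f$ of $\bar\xi$ is unimodal with exponential tails. It is also Lipschitz, being the convolution of a bounded density with one of bounded variation. Split it as

$$f=f_1+f_2,\qquad f_1=\frac{f^2}{f+s^2},\qquad f_2=\frac{s^2f}{f+s^2}.$$

The functional $\mathcal F(p)=\int(p')^2/p$ is subadditive and does not increase under convolution with a probability density. For the $\mathcal N(0,s^2)$ density $\phi_s$, we therefore have

$$\mathcal F(f*\phi_s)\le\mathcal F(f_1)+s^{-2}\!\int f_2\le4\int\frac{(f')^2}{f+s^2}+\int\min\{1,f/s^2\}.$$

By unimodality, the first term on the right is at most $8\operatorname{Lip}(f)\log(1+\|f\|_\infty/s^2)$. By the tail bound, the second is $O(\log(1/s))$. Finally, (F1) and (F2) give $\bar D_\lambda(s)=\int_0^st\,\mathcal F(f*\phi_t)\,dt$. $\square$

### B.2 Guarantees for every model

We first show that every minimizer satisfies

$$\mathbb E_\lambda H_\lambda(W_{\rm SSL})\le C\Big(\frac t\Delta+\mathbb E\,e^{-c\omega t}\Big)\qquad(0<t\le\Delta).\tag{7}$$

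An invertible linear change of the input does not change the set of optimal representations. So assume $\Sigma=I$ and $\mu=\Delta v$ with $\|v\|=1$. Choose orthonormal rows $w_1,\dots,w_k$ for $W_{\rm SSL}$ such that $w_1^\top v\ge0$ and $w_2,\dots,w_k\perp v$.

Form $\widetilde W$ by replacing $w_1$ with the normalization of $w_1+(t/\Delta)v$. This rotates $w_1$ by an angle of at most $t/\Delta$, and $\operatorname{sep}(\widetilde W)\ge t/2$. Lemma B.1, applied to projections of $N$ and of $aN+bN'$, gives

$$|J(W_{\rm SSL}N)-J(\widetilde WN)|\le Ct/\Delta .$$

By optimality and (2), $B(W_{\rm SSL})\le B(\widetilde W)+Ct/\Delta$. Now (3) and Lemma B.2(a) give (7).

In the rest of this subsection, $m=\operatorname{sep}(W_{\rm SSL})$.

**Random weights.** Under the power-law assumption of Theorem 5.1,

$$\mathbb E\,e^{-c\omega t}=\int_0^\infty\nu\big(\omega\le z/(ct)\big)e^{-z}\,dz\le Ct^{-\beta}.\tag{8}$$

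Lemma B.2(b) gives $\mathbb E_\lambda H_\lambda\ge c\,\nu(\omega\le c/m)\ge c\min\{1,m^{-\beta}\}$. Take $t=\Delta^\gamma$ in (7), so that $t/\Delta=t^{-\beta}$. For large $\Delta$ we obtain $m\ge c\Delta^\gamma$. Lemma B.2(a) then gives $E(\Delta)\le e^{-c\Delta^\gamma}$.

**A fixed weight and $k=1$.** Take $t=C\log\Delta$ in (7). By Lemma B.2(b),

$$O_{V_\lambda}(2\omega m)\le C\log\Delta/\Delta .\tag{9}$$

Lemma B.2(c) gives the upper bound on $E(\Delta)$ in Theorem 5.2.

For the separation, take any sequence of models and minimizers with $\Delta_n\to\infty$ and $m_n\to m_\infty<\infty$. By (F3), a subsequence of the corresponding variables $V_n$ converges weakly to a log-concave $V$ of variance one.

By (5) and (9), $(V_n)_\lambda$ lies in some interval of length $2\omega m_n$ with probability tending to one. By tightness, these intervals converge along a further subsequence. Hence $V_\lambda$ is supported on an interval of length $2\omega m_\infty$. The support of $V$ is an interval, so it equals the support of $V_\lambda$.

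A log-concave law on an interval of length $L$ has variance at most $L^2/12$. Thus $1\le\omega^2m_\infty^2/3$, and

$$\liminf_{\Delta\to\infty}S(\Delta)\ge\sqrt3/\omega .\tag{10}$$

We recall why the variance bound holds. Let $f$ be a log-concave density on $[0,1]$, and let $g\propto e^{\theta x}$ be the density on $[0,1]$ with the same mean. Unless $f=g$ almost everywhere, the set $\{f>g\}$ is an interval, with endpoints $x_1,x_2$. Then $\int(x-x_1)(x-x_2)(f-g)\le0$, so $\operatorname{Var}f\le\operatorname{Var}g$. By the product formula for $\sinh$,

$$\operatorname{Var}g=\frac{d^2}{d\theta^2}\sum_{n\ge1}\log\Big(1+\frac{\theta^2}{4\pi^2n^2}\Big)\le\sum_{n\ge1}\frac1{2\pi^2n^2}=\frac1{12}.$$

### B.3 Matching examples

Let $x=(y\Delta e_1+G,\ \xi)$, where $G\in\mathbb R^{d-k}$. The vector $\xi\in\mathbb R^k$ has independent coordinates, all following the same one of the two laws in Lemma B.3. This model lies in $\mathcal M(d,\Delta)$, with $N=(G,\xi)$.

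Write $W=(M,R)$, where $R\in\mathbb R^{k\times k}$. Let $s(W)$ be the largest row norm of $R^{-1}M$, and set $s(W)=\infty$ if $R$ is singular. If $s=s(W)$ is finite, we may normalize $R=I$, so that

$$Wx=\xi+MG+y\Delta Me_1 .$$

Every coordinate of $\Delta Me_1$ has absolute value at most $s\Delta$. Hence

$$\operatorname{sep}(W)\le\sqrt k\,s\Delta,\qquad\text{and, for exponential }\xi,\qquad\operatorname{err}(W)\ge\tfrac12e^{-2ks\Delta}.\tag{11}$$

For the error bound, note that removing $MG$ cannot increase the overlap. The overlap of product laws is at least the product of the overlaps, and $O_{\xi_1}(t)=e^{-t}$.

**The cost of a large $s(W)$.** Put $\varphi_\lambda(W)=J_\lambda(\xi)-J_\lambda(WN)$ and $\varphi=\mathbb E_\lambda\varphi_\lambda$. We claim that

$$\varphi_\lambda(W)\ge\max\{0,\ D(s)-k\bar D_\lambda(s)\}\quad\text{for every finite }0\le s\le s(W).\tag{12}$$

First let $R=I$. The map $\tau\mapsto J_\lambda(\xi+\tau MG)$ is nonincreasing for $\tau\ge0$. This follows from Lemma A.2 with $K_\tau=\tau^2MM^\top+\varepsilon^2I$, on letting $\varepsilon\to0$ by (F1). So $\varphi_\lambda(W)\ge0$, and it suffices to treat $s=s(W)$.

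Keeping only a coordinate whose row norm is $s$, data processing gives

$$h(\xi+MG)-h(\xi)=I(G;\xi+MG)\ge D(s).$$

The coordinates of $\bar\xi=a\xi+b\xi'$ are independent, so subadditivity of entropy gives

$$h(\bar\xi+MG)-h(\bar\xi)\le k\bar D_\lambda(s).$$

Subtracting proves (12) in this case.

If $R$ is singular, approximate $W$ by matrices $W_n=(M_n,R_n)$ with $R_n$ invertible. Then $s(W_n)\to\infty$. Otherwise a subsequence of $R_n^{-1}M_n$ would converge to some $M_0$, and $W=R(M_0,I)$ would have rank below $k$. So (12) follows from Lemma A.1.

By Lemma B.3 and Fatou's lemma,

$$\liminf_{s\downarrow0}\ \frac1s\,\mathbb E_\lambda\max\{0,\ D(s)-k\bar D_\lambda(s)\}\ge c_0/\sqrt3 .$$

Together with (12), this gives $\varphi(W)\ge c\min\{s(W),1\}$.

**A competitor.** For $0<t\le\Delta$, let $W_t=((t/\Delta)e_1e_1^\top,\ I)$. Its first output is $\xi_1+(t/\Delta)G_1+ty$, and its other outputs are $\xi_2,\dots,\xi_k$. Thus $\operatorname{sep}(W_t)\ge t/2$ and $\varphi(W_t)\le D(t/\Delta)$.

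Write $s_*=s(W_{\rm SSL})$. Optimality, (2) and (3) give

$$c\min\{s_*,1\}\le\varphi(W_{\rm SSL})\le D(t/\Delta)+\mathbb E_\lambda H_\lambda(W_t).\tag{13}$$

**Proof for Theorem 5.1**

Take the exponential nuisance. By Lemmas B.2(a) and B.3, the right side of (13) is at most $C(t/\Delta+\mathbb E e^{-c\omega t})$.

For general $\nu$, choose $t=\sqrt\Delta$. Since $\omega>0$ almost surely, $s_*\to0$. By (11), $S(\Delta)=o(\Delta)$.

Under the power-law assumption, choose $t=\Delta^\gamma$. By (8), $s_*\Delta\le C\Delta^\gamma$ for large $\Delta$. Now (11) gives $S(\Delta)\le C\Delta^\gamma$ and $E(\Delta)\ge e^{-C\Delta^\gamma}$. The opposite bounds were proved in Section B.2. $\square$

**Proof for Theorem 5.2**

*Separation.* Take the uniform nuisance. Fix $\varepsilon>0$ and let $t=(1+\varepsilon)\sqrt3/\omega$. In the first coordinate of $W_tu$, the centers are at least $2(1+\varepsilon)\sqrt3$ apart. The mixed nuisance lies in $[-\sqrt3,\sqrt3]$, and the Gaussian part has standard deviation at most $t/\Delta$.

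Nearest-center decoding therefore has error at most $2\Phi(-\varepsilon\sqrt3\,\Delta/t)$. By (6), $H_\lambda(W_t)=o(1/\Delta)$. Then (13) gives $s_*=O(1/\Delta)$, so $S(\Delta)$ is bounded by (11).

For $k=1$, (12) and (13) give

$$D(s_*)-\bar D_\lambda(s_*)\le D(t/\Delta)+H_\lambda(W_t).\tag{14}$$

By Lemma B.3, $s_*\Delta\le t+o(1)$. Letting $\varepsilon\downarrow0$ and using (10) and (11), we find that $\operatorname{sep}(W_{\rm SSL})\to\sqrt3/\omega$ in this example. Hence $S(\Delta)\to\sqrt3/\omega$.

*Error.* Take $k=1$, the exponential nuisance, and

$$t=\frac\lambda{2\omega}\log(\Delta\log\Delta).$$

The variable $Z=\lambda(\xi+1)+(1-\lambda)(\xi'+1)$ is nonnegative. Conditioning on $\xi'$ gives

$$\Pr[Z\ge z]\le\frac\lambda{2\lambda-1}\,e^{-z/\lambda}.$$

The variable $W_tu+1$ is the sum of a center, $Z$, and a Gaussian of standard deviation at most $t/\Delta$. The centers are at least $2\omega t$ apart. So the center can be decoded whenever the sum of the other two terms lies in $[-1,2\omega t-1)$. This fails with probability at most

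$$2\Phi(-\Delta/t)+\Pr[Z\ge2\omega t-2]\le\frac C{\Delta\log\Delta}.$$

By (6), $H_\lambda(W_t)\le C/\Delta$. Then (13) gives $s_*=O(\log\Delta/\Delta)$. Inequality (14) holds here too, and Lemma B.3 turns it into $s_*\Delta\le t+C$. By (11),

$$\operatorname{err}(W_{\rm SSL})\ge ce^{-2t}=c(\Delta\log\Delta)^{-\lambda/\omega}.$$

The upper bound was proved in Section B.2. $\square$

**Proof for Theorem 3.1**

This is the uniform example with $k=1$, $d=2$ and $\omega=1/3$. For large $\Delta$ we have $W_{\rm SSL}\propto(\pm s_*,1)$, with $s_*=O(1/\Delta)$. We showed that its separation $s_*\Delta/\sqrt{1+s_*^2}$ tends to $3\sqrt3$. The claim about the Bayes classifier is the second part of Theorem 6.1 with $q=1$, proved independently below. $\square$

**Proof for Corollary 5.3**

Orient $z=Wx$ so that $W\mu\ge0$, and let $\theta$ be its median. The classes are balanced, so $\Pr[z<\theta\mid y=1]$ and $\Pr[z>\theta\mid y=-1]$ have a common value $p$. This is the clean error of $\operatorname{sign}(z-\theta)$.

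By the single sign change used in (5), the Bayes rule is also a threshold rule. At any threshold, one of the two conditional errors is at least $p$. Hence $p\le2\operatorname{err}(W)$.

Finally, $\operatorname{sign}(z-\theta)$ agrees with $\tilde y$ with probability at least $1-r-p>1/2$. So this orientation is the one selected. $\square$

## C Proofs for Theorem 6.1

We may assume that $A=I$ and that $W=(M,R)$ has orthonormal rows, where now $M\in\mathbb R^{k\times k}$. Put $N=(G,\xi)$.

**Gaussian nuisance**

We may also assume that $\xi$ is standard. Let $T=\Delta m_y$, which is bounded and has nonsingular covariance. Then $Wx$ has the law of $MT+G$. By polar decomposition,

$$J_\lambda(Wx)=J_\lambda(\Gamma^{1/2}T+G),\qquad\Gamma=M^\top M\preceq I .$$

The right side is continuous in $\Gamma$. To see this, apply Lemma A.1 to the vector $(T+G,G')$ and the matrix $(\Gamma^{1/2},(I-\Gamma)^{1/2})$.

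Suppose $\Gamma\ne I$. For $0<t\le1$, put $\Gamma_t=\Gamma+t(I-\Gamma)\succ0$ and $K_t=\Gamma_t^{-1}$. By affine invariance,

$$J_\lambda(\Gamma_t^{1/2}T+G)=J_\lambda(T+K_t^{1/2}G).$$

The matrix $-\dot K_t=K_t(I-\Gamma)K_t$ is positive semidefinite and nonzero, and Lemma A.2 gives $Q_t\succ0$. Hence the jump is strictly increasing in $t$, for every $\lambda$.

The maximizers are therefore exactly the encoders with $\Gamma=I$, that is, with $R=0$. For nuisance-driven noise, $\tilde y$ is independent of $G$ given $y$. So the noise is uniform on these encoders.

**Non-Gaussian nuisance**

Let $J_*$ be the maximum of $J(WN)$ over all encoders of width $k$. It exists by Lemma A.1 and does not depend on $\Delta$.

*Step 1: limits of minimizers maximize $J(WN)$.* Fix $W=(M,R)$ with $M$ invertible. By affine independence, the points $M(\lambda m_i+(1-\lambda)m_j)$ are distinct over ordered pairs $(i,j)$ whenever $\lambda\ne1/2$. Hence $H_\lambda(W)\to0$ as $\Delta\to\infty$, by Fano's inequality. Bounded convergence gives $B(W)\to0$.

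Such matrices $W$ are dense. By optimality, (2) and Lemma A.1,

$$\liminf_n\,\big[J(W_nN)-B(W_n)\big]\ge J_* .$$

Thus $B(W_n)\to0$. After passing to a subsequence, $W_n\to W=(M,R)$ with $J(WN)=J_*$.

*Step 2: the limit has singular $M$.* Some linear image $T_0\in\mathbb R^k$ of $\xi$ is not Gaussian. By Lemma A.2,

$$J_*\ge J(T_0+G/2)>J(T_0+G)\ge0 .$$

Suppose $M$ were invertible, and put $T=M^{-1}R\xi$. Then $J(T+G)=J_*>0$, so $T$ is not Gaussian. Lemma A.2 gives $J(T+G/2)>J_*$. This is impossible, because $T+G/2$ is also the image of $N$ under a matrix of rank $k$.

*Step 3: the representation reveals the noise.* Choose a unit vector $p$ with $M^\top p=0$, and put $v=R^\top p$. The rows of $W$ are orthonormal, so $\|v\|=1$. Writing $W_n=(M_n,R_n)$, we have

$$p^\top W_nx-\Delta_np^\top M_nm_y=p^\top W_nN\ \longrightarrow\ v^\top\xi\quad\text{in }L^2 .$$

By (3), $H(y\mid W_nx)\le B(W_n)\to0$. So the most probable class $\hat y_n$ given $W_nx$ equals $y$ with probability tending to one. Replacing $y$ by $\hat y_n$ on the left side gives a function $\hat\zeta_n$ of $W_nx$ that converges to $v^\top\xi$ in probability.

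Let $\tilde y=\psi(y,v^\top\xi)$ and $\varepsilon>0$. There is a label-valued function $\psi_\varepsilon$, a finite step function in its second argument, that agrees with $\psi$ at $(y,v^\top\xi)$ with probability at least $1-\varepsilon$. Since $v^\top\xi$ has a density, it almost surely avoids the jumps of $\psi_\varepsilon$. Therefore

$$\limsup_n\ \Pr[\psi_\varepsilon(\hat y_n,\hat\zeta_n)\ne\tilde y]\le\varepsilon .$$

So the Bayes classifier for $\tilde y$ agrees with $\tilde y$ with probability tending to one, and its clean error tends to $\Pr[\tilde y\ne y]$.

If $q=1$, then $v=\pm1$, and both signs give the same family of noisy labels. Every subsequence then has a further subsequence along which the conclusion holds. Hence it holds along the whole sequence. $\square$
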